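\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\AOSC}{\mathrm{AOSC}}

\begin{document}

\title{A Short Proof of Asymptotic Optimality for Quickest Change Detection with Observation-Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Lau and Tay on quickest change detection when the signal is sampled by an open-loop policy that pays for switching actions. The first assertion of that theorem is that the generalized likelihood ratio (GLR) cumulative sum (CuSum) stopping time is asymptotically optimal for every policy with one recurrence class. We prove this in full and from first principles. The lower bound comes from applying Jensen's inequality at each change point and summing a geometric series, with no blocks, maximal inequality or law of large numbers. The second assertion is that some such policy, together with the GLR CuSum, is asymptotically optimal among all pairs of a policy and a stopping time. We show that this is false as stated. We then prove it for a corrected problem, in which the false alarm constraint holds given the sequence of actions and the policy may vary with the false alarm level.
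\end{abstract}

\begin{IEEEkeywords}
Quickest change detection, GLR CuSum, open-loop sampling, switching cost, Wald's identity
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A quickest change detection (QCD) procedure watches data whose distribution changes at an unknown time. It should raise an alarm soon after the change and rarely before it. For independent and identically distributed (i.i.d.) data, the trade-off has been known since Lorden \cite{lorden}. If the average run length (ARL) to false alarm must be at least $\gamma$, the best worst-case average detection delay (WADD) grows like $(\log\gamma)/I$, where $I$ is the Kullback--Leibler divergence of the post-change law from the pre-change law.

Sensors often deliver only part of a signal, and reconfiguring them has a price. Lau and Tay \cite{lautay} model this by a finite set of sampling actions and a budget on the average observation-switching cost (AOSC). Their open-loop policies draw the actions from a Markov chain of finite order. Their main result \cite[Theorem~1]{lautay} makes two assertions.
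\begin{itemize}
\item[(A)] For a policy with one recurrence class, the GLR CuSum is asymptotically optimal among all stopping times. Its trade-off rate is the smallest of the average divergences of the post-change hypotheses.
\item[(B)] For some such policy, the GLR CuSum remains asymptotically optimal when its competitors may also choose their policy within the budget.
\end{itemize}
This paper gives a short proof of (A). Assertion (B) cannot be proved, because it is false. We give a counterexample and prove a corrected form with the same tools.

\subsection{Related Work}

Earlier proofs of lower bounds on the delay fall into three groups. The first follows Lai \cite{lai}. One finds a block of time with a small conditional false alarm probability, splits the event of an alarm in that block according to the size of the likelihood ratio, and controls the large values by a maximal law of large numbers. A recent instance is \cite{ram}. The proof of (A) in \cite{lautay} belongs to this group. It establishes a strong law and a uniform maximal estimate for the log-likelihood ratio, invokes \cite[Theorem~8.2.3]{tnb}, and appeals to the techniques of \cite[Theorem~6.16]{poor}.

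The second group turns the detector into a hypothesis test. Lorden \cite{lorden} does this in order to apply Wald's bound on the expected sample size \cite{wald}. Ramdas \cite[Proposition~4.7]{ramdas-char} restarts the detector and uses the law of large numbers to treat composite models. Both arguments are set in i.i.d.\ models.

The third group sums over the change point, as in the exact optimality proofs for i.i.d.\ data of Moustakides \cite{moustakides86} and of Pollak and Tartakovsky \cite{pt}. The sum leads there to an optimal stopping problem, which then has to be solved. In a related vein, Tajer \cite{tajer} bounds the ARL through the pre-change survival probabilities when the likelihood ratio is bounded below.

We take the sum over change points from the third group, and the pairing of Jensen's inequality with Wald's identity from \cite{wald}. What we add is a discount on the delay, which makes the sum a geometric series. We have not seen this combination elsewhere. The other ingredients are classical and are credited where they are used. Our counterexample exploits a known weakness of the ARL, namely that a large mean is compatible with frequent early alarms; see \cite{mei,ramdas-arl}.

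\subsection{Our Contributions}

\begin{enumerate}
\item We prove a nonasymptotic lower bound on the delay in a few lines (Lemma~\ref{lem:key}). Together with Wald's identity, it replaces the two limit lemmas and the two imported theorems on which (A) rests in \cite{lautay}.
\item We prove (A) with no added hypothesis (Theorem~\ref{thm:main}). Periodic chains and transient states are allowed, and no second moments or common supports are needed.
\item We disprove (B) (Proposition~\ref{prop:counter}) and prove a corrected form (Theorem~\ref{thm:joint}), which justifies the policy design problem of \cite{lautay}.
\end{enumerate}

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:wald} records Wald's identity for open-loop policies. Sections~\ref{sec:cusum} and~\ref{sec:policy} treat (A) and (B), respectively, and Section~\ref{sec:conclusion} concludes. The whole proof of (A) is in Appendices~\ref{app:wald}--\ref{app:main}.

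\emph{Notations:} We write $D(p\|p')$ for the Kullback--Leibler divergence, $a^{k:t}$ for $(a_k,\ldots,a_t)$, $\mathbf 1_B$ for an indicator, and $\E[\xi;B]$ for $\E[\xi\mathbf 1_B]$. Also, $x\wedge y=\min(x,y)$, $x^+=\max(x,0)$, $1/0=\infty$ and $1/\infty=0$. A transition matrix acts on functions by $Tv(z)=\sum_{z'}T[z,z']v(z')$. Results of \cite{lautay} are numbered as in its arXiv version.

\section{Problem Formulation: Change Detection under a Switching Budget}\label{sec:problem}

The model is that of \cite{lautay}. The signal $X_1,X_2,\ldots$ has independent terms, with density $p_0$ for $t<\nu$ and $p_m$ for $t\ge\nu$. Both $\nu\ge1$ and $m\in\{1,\ldots,M\}$ are unknown. At time $t$ the observer takes an action $A_t$ from a finite set $\calA$ and sees $Y_t=A_t(X_t)$. If $X_t\sim p_m$ and $A_t=a$, then $Y_t$ has density $p_m(\cdot\mid a)$.

\begin{Definition}
Under an \emph{open-loop policy $\pi=(q,T)$ of window size $W$}, the actions are independent of the signal and form a Markov chain of order $W$, with initial law $q$ on $\calA^W$ and transition matrix $T$.
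\end{Definition}

All policies below are of this kind. We take $1\le W<\infty$, since i.i.d.\ actions are a special case of $W=1$. Stopping times refer to $\calF_t=\sigma(A^{1:t},Y^{1:t})$. Let $\P_{\nu,m}$ be the law under a change to $p_m$ at time $\nu$, and $\P_\infty$ the law under no change. Given a cost matrix $\calC$, put
\begin{align*}
\WADD_m(\tau,\pi)&=\sup_{\nu\ge1}\,\operatorname{ess\,sup}\,\E_{\nu,m}\big[(\tau-\nu+1)^+\mid\calF_{\nu-1}\big],\\
\WADD(\tau,\pi)&=\max_m\WADD_m(\tau,\pi),\qquad \ARL(\tau,\pi)=\E_\infty[\tau],\\
\AOSC(\pi)&=\limsup_{n\to\infty}\frac1n\,\E_\infty\Big[\sum_{t=2}^{n+1}\calC[A_{t-1},A_t]\Big].
\end{align*}
A policy is \emph{feasible} if $\AOSC(\pi)\le\alpha$, where $\alpha$ is the budget. For $\gamma>1$, Problem~(5) of \cite{lautay} is
\begin{equation}\label{eq:problem}
\min_{\tau,\pi}\ \WADD(\tau,\pi)\quad\text{s.t.}\quad\ARL(\tau,\pi)\ge\gamma,\quad\AOSC(\pi)\le\alpha.
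\end{equation}
A procedure is \emph{asymptotically optimal} for a problem if it meets the constraints and the ratio of its WADD to the infimum tends to one as $\gamma\to\infty$.

Let
\[
\ell_m(a,y)=\log\frac{p_m(y\mid a)}{p_0(y\mid a)},\qquad \Lambda_m(k,t)=\sum_{j=k}^t\ell_m(A_j,Y_j).
\]
The GLR CuSum stopping time is
\[
\tau_\pi=\inf\Big\{t:\max_m\max_{1\le k\le t}\Lambda_m(k,t)>\log(M\gamma)\Big\}.
\]

The laws $\P_{\nu,m}$ and $\P_\infty$ agree on $\calF_{\nu-1}$, and their likelihood ratio on $\calF_t$ is $e^{\Lambda_m(\nu,t)}$ for $t\ge\nu$. Let $\xi\ge0$ be $\calF_\tau$-measurable and vanish outside $\{\nu\le\tau<\infty\}$. Summing over the values of $\tau$ gives
\begin{equation}\label{eq:change}
\E_{\nu,m}\big[\xi e^{-\Lambda_m(\nu,\tau)}\big]\le\E_\infty[\xi],\qquad
\E_\infty\big[\xi e^{\Lambda_m(\nu,\tau)}\big]\le\E_{\nu,m}[\xi].
\end{equation}
These are inequalities only because the densities may have different supports.

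\section{Wald's Identity for Open-Loop Policies of Window Size $W$}\label{sec:wald}

For $t\ge0$, let $Z_t$ be the word formed by the last $t\wedge W$ actions. This is a homogeneous Markov chain on the finite set $\calS$ of words that occur with positive probability. We write $T$ for its transition matrix as well. Words shorter than $W$ are transient. For a recurrence class $\calR$ with stationary law $\mu_\calR$, let
\[
I_{m,\calR}=\sum_{z\in\calR}\mu_\calR(z)\,D\big(p_m(\cdot\mid z[W])\,\|\,p_0(\cdot\mid z[W])\big),
\]
where $z[W]$ is the last letter of $z$.

\begin{Definition}
A policy $\pi$ is \emph{single-class} if $\calS$ contains exactly one recurrence class $\calR$. Its \emph{rate} is then $I_\pi=\min_m I_{m,\calR}$.
\end{Definition}

In the terms of \cite{lautay}, this says that the limiting visit frequencies $\overline q$ are supported in one recurrence class. In particular, it holds if $q$ is so supported.

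The following form of Wald's identity is standard; see, e.g., \cite{moustakides99}.

\begin{Lemma}\label{lem:wald}
Fix $m$ and a closed set $\calU\subseteq\calS$ containing exactly one recurrence class $\calR$. Let $g(a,\cdot)$ be $p_m(\cdot\mid a)$-integrable for every action $a$ that can follow a state of $\calU$. Let $f(z)$ be the post-change mean of $g(A_t,Y_t)$ given $Z_{t-1}=z$, and let $\bar g=\sum_{z\in\calR}\mu_\calR(z)f(z)$. There is a function $h$ on $\calU$ with $\min h=0$ and $h-Th=f-\bar g$. For every $\nu$ and every bounded stopping time $\sigma$, on $\{\sigma\ge\nu,\ Z_{\nu-1}\in\calU\}$,
\begin{equation}\label{eq:wald}
\E_{\nu,m}\Big[\sum_{t=\nu}^{\sigma}\big(g(A_t,Y_t)-\bar g\big)\,\Big|\,\calF_{\nu-1}\Big]
=\E_{\nu,m}\big[h(Z_{\nu-1})-h(Z_\sigma)\mid\calF_{\nu-1}\big].
\end{equation}
In particular, the left side is at most $\max h$ in absolute value.
\end{Lemma}
\begin{IEEEproof}
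See Appendix~\ref{app:wald}.
\end{IEEEproof}

The negative part of $\ell_m$ is at most $e^{-\ell_m}$, so it is integrable after the change. Hence, if $I_{m,\calR}<\infty$, the lemma applies with $\calU=\calR$ and $g=\ell_m$. In that case $f\ge0$, and $\bar g=I_{m,\calR}$ by stationarity.

\section{Asymptotic Optimality of the GLR CuSum for a Given Policy}\label{sec:cusum}

We begin with the lower bound. A rule that reacts quickly to a change at $\nu$ must have some chance of a false alarm shortly after $\nu$. But one alarm can come shortly after only a few values of $\nu$. The next lemma makes this count exact. For (A) it is needed only with $s=0$ and $H$ the sure event.

\begin{Lemma}\label{lem:key}
Fix $m$, a set $\calG\subseteq\calS$ and constants $J,c\ge0$. Suppose that, for every $\nu$ and every bounded stopping time $\sigma$,
\begin{equation}\label{eq:drift}
\E_{\nu,m}\big[\Lambda_m(\nu,\sigma)-J(\sigma-\nu+1)\mid\calF_{\nu-1}\big]\le c
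\quad\text{on }\{\sigma\ge\nu,\ Z_{\nu-1}\in\calG\}.
\end{equation}
Let $s\ge0$ and $H\in\calF_s$ with $\P_\infty(H)>0$. Then, for every stopping time $\tau$ and every $\theta>0$,
\[
\theta\,\E_\infty\Big[\sum_{\nu=s+1}^{\tau}\mathbf 1_\calG(Z_{\nu-1})\,\Big|\,H\Big]
\le\exp\big\{(J+\theta)\WADD_m(\tau,\pi)+c\big\}.
\]
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

For example, take a single action with divergence $I$. Then \eqref{eq:drift} holds with $\calG=\calS$, $J=I$ and $c=0$. Choosing $\theta=1/\Delta$ shows that a rule with delay $\Delta$ has ARL at most $e\Delta e^{I\Delta}$, which implies Lorden's lower bound.

The matching bounds for the GLR CuSum use two familiar devices: the Shiryaev--Roberts bound on false alarms (see \cite{tnb}) and the truncation from the elementary renewal theorem.

\begin{Proposition}\label{prop:cusum}
For every policy $\pi$, we have $\E_\infty[\tau_\pi\mid A_1,A_2,\ldots]\ge\gamma$ almost surely. If $\pi$ is single-class, then also
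\[
\limsup_{\gamma\to\infty}\frac{\WADD(\tau_\pi,\pi)}{\log\gamma}\le\frac1{I_\pi}.
\]
\end{Proposition}
\begin{IEEEproof}
See Appendix~\ref{app:cusum}.
\end{IEEEproof}

These results give (A). The budget plays no part in it.

\begin{Theorem}\label{thm:main}
Let $\pi$ be a single-class policy. Then $\ARL(\tau_\pi,\pi)\ge\gamma$ and
\begin{equation}\label{eq:main}
\lim_{\gamma\to\infty}\frac{\WADD(\tau_\pi,\pi)}{\log\gamma}
=\lim_{\gamma\to\infty}\frac{\inf\{\WADD(\tau,\pi):\ARL(\tau,\pi)\ge\gamma\}}{\log\gamma}
=\frac1{I_\pi}.
\end{equation}
When $0<I_\pi<\infty$, the GLR CuSum is therefore asymptotically optimal for $\pi$, and its trade-off rate is
\begin{equation}\label{eq:rate}
\lim_{\gamma\to\infty}\frac{\log\ARL(\tau_\pi,\pi)}{\WADD(\tau_\pi,\pi)}=I_\pi.
\end{equation}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The range $0<I_\pi<\infty$ is implicit in \cite{lautay}. Formula \eqref{eq:main} also covers the two degenerate values.

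\section{Optimality over Open-Loop Policies of Window Size $W$}\label{sec:policy}

\subsection{A Counterexample}

Assertion (B) says that $(\tau_\pi,\pi)$ is asymptotically optimal for \eqref{eq:problem} for some single-class $\pi$. This fails already for the on-off sampling cost used in \cite[Section~VII-B]{lautay}.

\begin{Proposition}\label{prop:counter}
Let $M=1$ and $0<d=D(p_1\|p_0)<\infty$. Let action $1$ reveal $X_t$ and action $2$ reveal nothing. Let $\calC[a,b]=\mathbf 1_{\{b=1\}}$ and $0<\alpha<1$. Then every feasible single-class policy $\pi$ satisfies
\[
\WADD(\tau_\pi,\pi)\ge(1-o(1))\frac{\log\gamma}{\alpha d},
\]
whereas the value of \eqref{eq:problem} is at most $(1+o(1))(\log\gamma)/d$. The latter delay is achieved with one fixed policy of window size one. It is also achieved with single-class policies of window size one that depend on $\gamma$.
\end{Proposition}
\begin{IEEEproof}
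See Appendix~\ref{app:counter}.
\end{IEEEproof}

The better procedure tosses one coin. With probability $\alpha$ it observes everything, and otherwise it observes nothing and stops at once. This locates the gap in \cite[Appendix~D]{lautay}. That proof restricts an optimal policy to its cheapest recurrence class and keeps the stopping time. The AOSC and the WADD do not increase, but the ARL is not checked. Here it drops to one.

\subsection{The Corrected Problem}

In the applications described in \cite{lautay}, the actions are generated in advance and stored in the sensors. It is then natural to require the false alarm guarantee for the sequence actually drawn. Fix $W$ and consider, over policies of window size $W$,
\begin{equation}\label{eq:corrected}
\min_{\tau,\pi}\ \WADD(\tau,\pi)\quad\text{s.t.}\quad
\E_\infty[\tau\mid A_1,A_2,\ldots]\ge\gamma\ \text{a.s.},\quad\AOSC(\pi)\le\alpha.
\end{equation}
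By Proposition~\ref{prop:cusum}, the GLR CuSum meets the new constraint with its threshold unchanged. Competing policies may have several recurrence classes and may depend on $\gamma$. Let
\[
I^*=\sup\{I_\pi:\pi\text{ is feasible, single-class and of window size }W\}.
\]
Finding a maximizer is the design problem (25) of \cite{lautay}.

\begin{Theorem}\label{thm:joint}
Suppose $0<I^*<\infty$. The value of \eqref{eq:corrected} is $(1+o(1))(\log\gamma)/I^*$, and there are single-class policies $\pi_\gamma$ such that $(\tau_{\pi_\gamma},\pi_\gamma)$ is asymptotically optimal for \eqref{eq:corrected}. A fixed feasible single-class policy $\pi$ serves for all $\gamma$ if and only if $I_\pi=I^*$.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:joint}.
\end{IEEEproof}

The dependence on $\gamma$ cannot always be removed, because the supremum need not be attained. Let $p_0$ be standard Gaussian on $\mathbb R^2$, and let $p_m$ shift coordinate $m$ by one, for $m=1,2$. Actions $1$ and $2$ read the corresponding coordinate, and action $3$ reads nothing. A direct switch between $1$ and $2$ costs one, all other moves are free, and $\alpha=0$. If $x_a$ is the stationary frequency of action $a$, then $I_\pi=\min(x_1,x_2)/2$. A single-class policy with $x_1=x_2=1/2$ has positive cost, so every feasible rate is below $1/4$. Yet $I^*=1/4$, as shown by chains that stay equally long at $1$ and at $2$ and only rarely cross through $3$.

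\section{Conclusion and Future Work}\label{sec:conclusion}

For a given single-class policy, the asymptotic optimality of the GLR CuSum follows from Wald's identity, Jensen's inequality and a geometric series. Joint optimality over policies fails under the plain ARL constraint. It holds, with the rate proposed in \cite{lautay}, once that constraint is imposed given the actions. We have not treated observation-dependent policies. The proof of Lemma~\ref{lem:key} does not use the open-loop structure, so it may also be useful for them.

\appendices

\section{Proof of Lemma~\ref{lem:wald}}\label{app:wald}

Suppose $v=Tv$ on $\calU$. The sets where $v$ is largest and smallest are closed, so both contain $\calR$, and $v$ is constant. The range of $v\mapsto v-Tv$ therefore has codimension one. It lies in the space of functions with $\mu_\calR$-mean zero, so it equals that space. This gives $h$, which we shift so that $\min h=0$.

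Since $\{\sigma\ge t\}\in\calF_{t-1}$, each term of a sum stopped at $\sigma$ may be replaced, in expectation, by its conditional mean given $\calF_{t-1}$. For the terms $v(Z_{t-1})-v(Z_t)$ this gives Dynkin's formula: for any function $v$ on $\calU$, on $\{\sigma\ge\nu,\ Z_{\nu-1}\in\calU\}$,
\begin{equation}\label{eq:dynkin}
\E\Big[\sum_{t=\nu}^\sigma(v-Tv)(Z_{t-1})\,\Big|\,\calF_{\nu-1}\Big]
=\E\big[v(Z_{\nu-1})-v(Z_\sigma)\mid\calF_{\nu-1}\big],
\end{equation}
under either $\P_{\nu,m}$ or $\P_\infty$. Under $\P_{\nu,m}$, the term $g(A_t,Y_t)-\bar g$ has conditional mean $(h-Th)(Z_{t-1})$. Thus \eqref{eq:wald} is \eqref{eq:dynkin} with $v=h$.

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Replacing $\tau$ by $\tau\wedge k$ does not increase the delay. By monotone convergence, we may therefore assume that $\tau$ is bounded. Write $\Delta=\WADD_m(\tau,\pi)$. For $\nu>s$, let
\[
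N_\nu=\tau-\nu+1,\qquad B_\nu=H\cap\{\tau\ge\nu,\ Z_{\nu-1}\in\calG\}\in\calF_{\nu-1}.
\]
By \eqref{eq:drift}, on $B_\nu$ we have $\E_{\nu,m}[\Lambda_m(\nu,\tau)+\theta N_\nu\mid\calF_{\nu-1}]\le(J+\theta)\Delta+c$. Since $\P_{\nu,m}(B_\nu)=\P_\infty(B_\nu)$, Jensen's inequality and then \eqref{eq:change} give
\[
e^{-(J+\theta)\Delta-c}\,\P_\infty(B_\nu)
\le\E_{\nu,m}\big[e^{-\Lambda_m(\nu,\tau)-\theta N_\nu};B_\nu\big]
\le\E_\infty\big[e^{-\theta N_\nu};B_\nu\big].
\]
Now sum over $\nu>s$. On each sample path, the numbers $N_\nu$ with $\nu\le\tau$ are distinct positive integers. Hence
\[
e^{-(J+\theta)\Delta-c}\sum_{\nu>s}\P_\infty(B_\nu)\le\P_\infty(H)\sum_{n\ge1}e^{-\theta n}\le\frac{\P_\infty(H)}{\theta},
\]
which is the claim.

\section{Proof of Proposition~\ref{prop:cusum}}\label{app:cusum}

\emph{False alarms.} The actions are independent of the signal, so conditioning on them amounts to fixing a deterministic sequence, for which \eqref{eq:change} still holds. We may assume $\P_\infty(\tau_\pi<\infty)=1$, since otherwise the mean is infinite. At time $\tau_\pi$, one of the likelihood ratios exceeds $M\gamma$. By \eqref{eq:change}, and because $\{\tau_\pi\ge\nu\}\in\calF_{\nu-1}$,
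\[
M\gamma\le\sum_{m}\sum_{\nu\ge1}\E_\infty\big[e^{\Lambda_m(\nu,\tau_\pi)};\tau_\pi\ge\nu\big]
\le\sum_m\sum_{\nu\ge1}\P_{\nu,m}(\tau_\pi\ge\nu)=M\,\E_\infty[\tau_\pi].
\]

\emph{Delay.} We may assume $I_\pi>0$. Fix $m$ and apply Lemma~\ref{lem:wald} with $\calU=\calS$ and $g=\ell_m\wedge K$. As $K\to\infty$ we have $\bar g\uparrow I_{m,\calR}$, so we can take $K>0$ with $\bar g>0$. Given $\nu$, let $\sigma$ be the first $t\ge\nu$ with $\sum_{j=\nu}^tg(A_j,Y_j)>\log(M\gamma)$. Then $\tau_\pi\le\sigma$, and up to time $\sigma$ this sum is at most $\log(M\gamma)+K$. By \eqref{eq:wald}, for every $k\ge\nu$,
\[
\bar g\;\E_{\nu,m}[(\sigma\wedge k)-\nu+1\mid\calF_{\nu-1}]\le\log(M\gamma)+K+\max h.
\]
The function $h$ depends on neither $\nu$ nor $\gamma$. Letting $k\to\infty$, we obtain $\limsup_{\gamma\to\infty}\WADD_m(\tau_\pi,\pi)/\log\gamma\le1/\bar g$. Finally, let $K\to\infty$ and take the maximum over $m$.

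\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Proposition~\ref{prop:cusum} gives $\ARL(\tau_\pi,\pi)\ge\gamma$ and the upper bounds in \eqref{eq:main}. For the lower bound we may assume $I_\pi<\infty$. Choose $m$ with $I_{m,\calR}=I_\pi$. Lemma~\ref{lem:wald}, with $\calU=\calR$ and $g=\ell_m$, gives \eqref{eq:drift} for $\calG=\calR$, $J=I_\pi$ and $c=\max h$. The finite chain $Z$ spends a finite expected time $c_0$ in its transient states. Lemma~\ref{lem:key}, with $s=0$, therefore shows that every stopping time satisfies
\begin{equation}\label{eq:finite}
\theta\big(\ARL(\tau,\pi)-c_0\big)\le\exp\big\{(I_\pi+\theta)\WADD(\tau,\pi)+c\big\}.
\end{equation}
Insert $\ARL(\tau,\pi)\ge\gamma$, take logarithms, and let $\gamma\to\infty$ and then $\theta\to0$. This proves \eqref{eq:main}.

In \eqref{eq:rate}, the lower limit is at least $I_\pi$ by \eqref{eq:main} and $\ARL(\tau_\pi,\pi)\ge\gamma$. The upper limit is at most $I_\pi+\theta$ for every $\theta>0$, by \eqref{eq:finite} with $\tau=\tau_\pi$.

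\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

For a single-class policy, $\AOSC(\pi)$ is the stationary frequency of action $1$. Feasibility thus gives $I_\pi=d\cdot\AOSC(\pi)\le\alpha d$, and the first claim follows from Theorem~\ref{thm:main}.

Let $q=(\alpha,1-\alpha)$. Let $\pi_\epsilon$ draw $A_1$ from $q$. At each later step, it redraws the action from $q$ with probability $\epsilon$ and repeats it otherwise. Then $\AOSC(\pi_\epsilon)=\alpha$, and $\pi_\epsilon$ is single-class for $\epsilon>0$.

Let $\tau'$ be the CuSum time of the full signal with threshold $\log(2\gamma/\alpha)$. By Theorem~\ref{thm:main}, its ARL is at least $2\gamma/\alpha$ and its WADD is $(1+o(1))(\log\gamma)/d$. Let $\rho$ be the first time at which action $2$ is used, and put $\tau=\tau'\wedge\rho$. This is a stopping time for $(\calF_t)$, because the full signal is observed before $\rho$. Since $\tau\le\tau'$ and the actions are independent of the signal, the WADD of $\tau$ is at most that of $\tau'$. Moreover,
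\[
\ARL(\tau,\pi_\epsilon)=\sum_{t\ge0}\P_\infty(\rho>t)\,\P_\infty(\tau'>t)
\ge\alpha\sum_{t\ge0}(1-\epsilon)^t\,\P_\infty(\tau'>t).
\]
For $\epsilon=0$, the right side is at least $2\gamma$. By monotone convergence, it is at least $\gamma$ for some $\epsilon=\epsilon(\gamma)>0$. This proves the remaining claims.

\section{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

The constants in \eqref{eq:finite} depend on the policy, and we now need a bound that does not. We obtain it by shrinking $\calG$. The construction is a finite-state version of the maximal ergodic lemma; compare \cite{garsia}.

Let $(\tau,\pi)$ satisfy the constraints of \eqref{eq:corrected}. By the ergodic theorem for finite chains, $\AOSC(\pi)$ is a weighted average of the costs of the single-class policies $(\mu_\calR,T)$, where $\calR$ ranges over the recurrence classes. One of these policies is therefore feasible. For its class $\calR$ and some $m$, we have $I:=I_{m,\calR}\le I^*$.

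Take $f\ge0$ and $h$ from Lemma~\ref{lem:wald} with $\calU=\calR$ and $g=\ell_m$, and fix $\theta>0$. The map $u\mapsto\min(h,\theta+Tu)$ is monotone and continuous. Its iterates from $0$ increase to a fixed point $u$ with $0\le u\le h$. Let $\calG=\{z\in\calR:u(z)=h(z)\}$. Then
\begin{equation}\label{eq:u}
0\le\theta+Tu-u\le(I+\theta)\mathbf 1_\calG\quad\text{on }\calR.
\end{equation}
Indeed, $u\le\theta+Tu$, with equality off $\calG$. On $\calG$ we have $Tu-u\le Th-h=I-f\le I$.

If $Z_{\nu-1}\in\calG$, then $h(Z_{\nu-1})-h(Z_\sigma)\le u(Z_{\nu-1})-u(Z_\sigma)$. By \eqref{eq:dynkin} and the left half of \eqref{eq:u}, the conditional mean of the latter is at most that of $\theta(\sigma-\nu+1)$. So \eqref{eq:wald} gives \eqref{eq:drift} with $J=I+\theta$ and $c=0$.

Choose $z_0\in\calR$ with $h(z_0)=0$, so that $u(z_0)=0$. Let $n=\sum_{j=0}^W|\calA|^j$. As $|\calS|\le n$, the event $H=\{Z_s=z_0\}$ has positive probability for some $s\le n$. It is determined by the actions, so $\E_\infty[\tau\mid H]\ge\gamma$. Apply \eqref{eq:dynkin} under $\P_\infty$, with $v=u$, $\nu=s+1$ and $\sigma=\tau\wedge k$. On $H\cap\{\sigma>s\}$, its right side is nonpositive. Using the right half of \eqref{eq:u} and letting $k\to\infty$, we get
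\[
(I+\theta)\,\E_\infty\Big[\sum_{t=s+1}^\tau\mathbf 1_\calG(Z_{t-1})\,\Big|\,H\Big]
\ge\theta\,\E_\infty[(\tau-s)^+\mid H]\ge\theta(\gamma-n).
\]
Lemma~\ref{lem:key} and $I\le I^*$ now give
\[
\theta^2(\gamma-n)\le(I^*+\theta)\exp\big\{(I^*+2\theta)\WADD(\tau,\pi)\big\}.
\]
No constant here depends on $(\tau,\pi)$. Letting $\gamma\to\infty$ and then $\theta\to0$ shows that the value of \eqref{eq:corrected} is at least $(1-o(1))(\log\gamma)/I^*$.

For the reverse inequality, choose feasible single-class policies $\pi^{(k)}$ of window size $W$ with $0<I_{\pi^{(k)}}\to I^*$. By Proposition~\ref{prop:cusum}, their GLR CuSum times satisfy the constraints of \eqref{eq:corrected}, and there are $\gamma_k\uparrow\infty$ such that
\[
\WADD(\tau_{\pi^{(k)}},\pi^{(k)})\le\Big(\frac1{I_{\pi^{(k)}}}+\frac1k\Big)\log\gamma\quad\text{for all }\gamma\ge\gamma_k.
\]
Take $\pi_\gamma=\pi^{(k)}$ for $\gamma_k\le\gamma<\gamma_{k+1}$. The last assertion of the theorem follows from \eqref{eq:main}.

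\end{document}
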